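# Deterministic Graph Exploration on a Short Tether: Tight Bounds and Faster Treasure Hunting

Claude

*Autonomous unpublished manuscript*

## Abstract

Awerbuch, Betke, Rivest, and Singh showed that a robot can learn an unknown undirected graph of radius $R$ piecemeal in $O(E+V^{1+o(1)})$ moves. Duncan, Kobourov, and Kumar strengthened this to $O(E+V/\alpha)$ moves for a robot tied to its start by a tether of length $(1+\alpha)R$. Their bound is linear for constant $\alpha$, but can be quadratic when the tether has little to spare.

We determine the optimal dependence on $\alpha$ for deterministic tethered robots. For all small $\alpha$, down to a single spare edge, the graph can be explored in
$$2E+O\!\left(V\,\frac{\log(1/\alpha)}{\log\log(1/\alpha)}\right)$$
moves. We prove a matching lower bound for deterministic algorithms, even on graphs with $O(V)$ edges.

The same technique speeds up the search for a treasure at unknown distance $\delta$. If the ball of radius $\delta$ has $e$ edges and $n$ vertices, the best published bound in terms of this ball is $O(e\log\delta)$. We give deterministic algorithms with running times $O(e+n\log\delta)$ and $O(e\log\delta/\log\log\delta)$.

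## 1 Introduction

A robot that maps an unknown graph must often stay in touch with its starting vertex $s$. In *piecemeal learning* [4], it has to refuel at $s$ after a bounded number of moves. Awerbuch, Betke, Rivest, and Singh [1] solved this problem in time $O(E+V^{1+o(1)})$. Their exploration always keeps a short way home, so it can be interrupted cheaply. A stricter form of that requirement is a *tether*: the way home is a rope of length $L$, which the robot can shorten only by retracing it.

Duncan, Kobourov, and Kumar [8] improved the theorem of [1] in both time and constraint. Their robot uses a tether of length $(1+\alpha)R$, where $R$ is the radius, and makes $O(E+V/\alpha)$ moves. This is optimal for constant $\alpha$. However, a tether of length $R+1$ already suffices to explore the graph, and there the bound becomes $O(E+RV)$.

We settle the deterministic problem for every $L>R$. The factor $1/\alpha$ can be replaced by $\log(1/\alpha)/\log\log(1/\alpha)$, and by nothing asymptotically smaller. Thus even the tether $R+1$ allows time $O(E+V\log R/\log\log R)$. A deterministic tethered robot can guarantee linear time exactly when $\alpha$ is bounded away from zero.

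Our algorithm advances in strips. The expensive part of a strip is the tour of its starting vertices, which may pass through most of the known graph. We show that one tour suffices to divide the unused length of the tether by any factor $K$. The additional cost is $O(K)$ per vertex, and it is paid only by vertices in or just beyond the strip. For the lower bound, an adversary repeatedly reveals slightly shorter routes to shared parts of the graph. The robot must either explore these parts again or make a long trip back later.

We also improve the second main theorem of [1], on *treasure hunting*. There a single tour narrows the depth at which the graph becomes expensive by a factor of order $K$, where bisection gains only a constant factor.

### Previous work

Betke, Rivest, and Singh [4] introduced piecemeal learning and solved it in linear time on grids with rectangular obstacles. The bound of [1] for general graphs was lowered to $O(E+V\log^2V)$ by Awerbuch and Kobourov [3], and to linear for constant $\alpha$ in [8]. Das, Dereniowski, and Uznański [6] point out that these methods deteriorate as the spare fuel vanishes, and they treat that case on trees. Devismes, Dieudonné, and Labourel [7] show that $E+O(V)$ moves do not suffice under a fuel or distance constraint.

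The treasure hunting bounds of [1] and [8] are stated for a ball somewhat larger than the one that contains the treasure, and that ball may have far more edges. Bouchard, Dieudonné, Labourel, and Pelc [5] obtained the bound $O(e\log\delta)$ for the exact ball, refuting a conjecture of [1].

We use several ideas from these papers. Strips come from Awerbuch and Gallager [2] by way of [1]. Paying for a long trip with a sufficiently large explored subtree is due to [8]. Doing so from all boundary vertices of a known ball in one tour, and abandoning an attempt that exceeds a budget, are due to [5]. Repeating that routine with halved widths is the natural route to a logarithmic overhead. Our contributions are the sublogarithmic bounds, the removal of the overhead from the edge term in treasure hunting, and the lower bound. All proofs are self-contained.

## 2 Model and statement of main results

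The environment is a connected, undirected, unweighted graph with start vertex $s$. We write $V$ and $E$ for its numbers of vertices and edges. As in [1], the robot distinguishes the edges at its current vertex and recognizes the vertices and edges it has explored. It learns where an edge leads only by traversing it. A traversal is a *move*, time is the number of moves, and computation is free. To *explore* the graph is to traverse every edge.

The *depth* $d(v)$ of a vertex is its distance from $s$, and the *radius* $R\ge1$ is the largest depth. For $x\geq 1$, let $\lambda(x)$ be the least integer $m\ge1$ with $(m+1)!>x$. Thus $\lambda(x)=\Theta(\log x/\log\log x)$ as $x\to\infty$.

### 2.1 Tethered and piecemeal learning

The *tether* is a walk from $s$ to the robot, initially empty. A move back along its last edge removes that edge, and any other move appends an edge. A robot with tether $L$ must keep this walk at length at most $L$. For integers $L>R$ put
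$$\rho=\frac{L}{L-R}.$$
If $L=(1+\alpha)R$, then $\rho=1+1/\alpha$. Our main result is the following.

**Theorem 1.** *Let $L>R$.*

*(a) A deterministic robot with tether $L$, knowing only $L$, can explore every finite graph of radius $R$ in at most $2E+42\,V\lambda(\rho)$ moves.*

*(b) Every deterministic algorithm that explores all finite graphs of radius $R$ with tether $L$ makes $\Omega(V\lambda(\rho))$ moves on arbitrarily large graphs of radius $R$ with $E=O(V)$. This holds even if it knows $R$ and $L$. The implied constants are absolute.*

Part (a) is proved in Section 4 and part (b) in Section 5. The coefficient of $E$ is also optimal, since a tethered exploration appends at least $E$ edges and removes all but at most $L$ of them (see [7]).

An exploration is *efficiently interruptible* [1] if the robot always knows a path of length at most $R$ back to $s$. Section 4 also gives the following by-products for the models of [1].

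**Corollary 2.** *(a) If $R$ is known, there is a deterministic efficiently interruptible exploration with $2E+O(V\lambda(R))$ moves.*

*(b) If the robot is given a limit of $B=(2+\alpha)R\ge2R+2$ moves between visits to $s$, it can learn the graph deterministically in $O((1+1/\alpha)E)$ moves.*

### 2.2 Treasure hunting

Here the graph may be infinite, with finite degrees. Let $e(x)$ be the number of edges with an endpoint of depth less than $x$. Let $n(x)$ be the number of vertices of depth at most $x$, so that $n(x)\le e(x)+1$.

**Theorem 3.** *A treasure at an unknown depth $\delta\geq 3$ can be found deterministically in*
$$O\big(e(\delta)+n(\delta)\log\delta\big)$$
*moves. For each fixed $\varepsilon>0$, it can also be found deterministically in*
$$O\!\left(e(\delta)\log^{\varepsilon}\delta+n(\delta)\frac{\log\delta}{\log\log\delta}\right)$$
*moves. In both cases the length of the tether, and hence the distance from $s$, never exceeds $\delta+O(\delta/\lambda(\delta))$.*

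The algorithm is given in Section 6, and its running time is bounded in the Appendix.

## 3 A strip procedure: Patch-Strip

To *probe* an unexplored edge is to traverse it and return at once. A vertex is *expanded* when all its edges are explored, and the robot expands it by probing. In our algorithms, every move that is not part of a probe follows an explored edge.

Call $a$ a *floor* if all vertices of depth less than $a$ are expanded. Given a floor $a$, the robot knows the vertices of depth at most $a$, their depths, and a shortest-path tree on them. The vertices of depth $a$ are the *sources*. The *tour* is a depth-first traversal of the union of the tree paths from $s$ to the sources. It takes at most $2n(a)$ moves.

Patch-Strip$(a,b,w)$ raises the floor from $a$ to $b>a$. The integer $w\ge1$ trades time against overshoot. Each call begins with no marks and no patches. A vertex is *free* if it is unmarked and has depth at least $a$, whether or not an earlier call expanded it.

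```
Patch-Strip(a, b, w)
  follow the tour, and at each source u:
      if u is free then Grow(u)
      while some open patch has a vertex p joined to u
            by a known path of length at most b − a − 2:
          walk that path to p
          traverse the patch depth-first from p, and at each vertex z:
              while z has a free neighbor y:
                  move to y; Grow(y); move back to z
          close the patch and retrace the path to u

Grow(y)
  search depth-first from y through free vertices,
      marking and then expanding each one on arrival,
      until w vertices have been handled or the search is exhausted
  return to y along the search tree
  if the search tree has w vertices, declare it an open patch
```

Moves that do not belong to the tour are called *local*.

**Lemma 4.** *Let $c=b+2w-2$. The following statements hold for Patch-Strip$(a,b,w)$. They also hold if it is started, without marks or patches, at any source of the tour.*

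1. *The tether has length at most $c$, and at most $c-1$ except during probes. Marked vertices have depths in $[a,c)$.*
2. *When the robot finishes with a source $u$, every vertex of depth less than $b$ that has a shortest path from $s$ through $u$ is expanded.*
3. *An initial part of the run that marks $m$ vertices and probes $f$ edges contains at most $2f+\big(4+2(b-a)/w\big)m$ local moves.*

*In particular, $b$ is a floor after a complete call.*

**Proof.** (1) Every detour is retraced and leaves the tether as it was. The tether has length $a$ at a source and at most $b-2$ at $p$. Traversing the patch adds at most $w-1$ edges, stepping to $y$ adds one, and Grow adds at most $w-1$. The total is at most $c-1$. A call of Grow at a source reaches length at most $a+w-1\le c-1$. A probe adds one more edge. Finally, the depth of the robot is at most the length of its tether.

(2) If Grow creates no patch, its search was exhausted, so the vertices it marked have no free neighbors. The vertices of a closed patch have none either. Hence, whenever the outer while condition is tested, every marked vertex with a free neighbor lies in an open patch.

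Let $x$ be a vertex as in the statement, and suppose it is unmarked when the robot finishes with $u$. The source $u$ is marked. Let $y$ be the first unmarked vertex on a shortest path from $u$ to $x$, and let $p$ be its predecessor. Then $y$ is free, so $p$ lies in an open patch. The path from $u$ to $p$ consists of expanded vertices, so it is known. Its length is $d(p)-a\le b-a-2$. The loop would therefore not have stopped.

(3) Probes cost at most $2f$. The calls of Grow, together with the steps to and from their roots, cost at most two other moves per marked vertex. Patches are disjoint, so there are at most $m/w$ of them. Each is closed at most once, at a cost of at most $2(b-a)$ for the trip and $2w$ for the traversal. ∎

## 4 The factorial strip algorithm

Define
$$g_i=\left\lfloor\frac{L}{(i+1)!}\right\rfloor,\qquad a_i=L-g_i,\qquad w_i=1+\left\lfloor\frac{g_{i+1}}4\right\rfloor .$$
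Note that $a_0=0$ and $g_{i+1}=\lfloor g_i/(i+2)\rfloor$.

```
Factorial-Strip(L)
  for i = 0, 1, 2, ...
      if g_i = 0 or no vertex has depth a_i then stop
      Patch-Strip(a_i, a_{i+1}, w_i)
```

**Lemma 5.** *For any $L\ge1$, Factorial-Strip expands all vertices of depth less than $L$ with tether $L$. It makes at most $2E+42\,V\lambda(L/\Delta)$ moves, where $\Delta=\max(1,L-R)$.*

**Proof.** By Lemma 4 and induction, $a_i$ is a floor at the start of iteration $i$. When the algorithm stops, $a_i=L$ or $a_i>R$, so the required vertices are expanded.

In strip $i$ the tether has length at most
$$c_i=a_{i+1}+2w_i-2\le L-g_{i+1}/2\le a_{i+2}\le L.$$
This strip marks only vertices with depths in $[a_i,a_{i+2})$. Hence every vertex is marked in at most two strips.

Write $\lambda=\lambda(L/\Delta)$. Strip $i$ is run only if $g_i\ge\Delta$. This gives $(i+1)!\le L/\Delta$, so $i<\lambda$. Since $w_i\ge(g_{i+1}+1)/4$,
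$$\frac{a_{i+1}-a_i}{w_i}\le\frac{4g_i}{g_{i+1}+1}\le4(i+2)\le4(\lambda+1).$$
Each edge is probed at most once, and each tour costs at most $2V$. By Lemma 4(3), the total is at most
$$2E+2V\lambda+2V\big(4+8(\lambda+1)\big)\le2E+42V\lambda .\qquad∎$$

For $L>R$, this is Theorem 1(a).

**Proof of Corollary 2.** (a) Run Factorial-Strip$(R)$. During the run, the tether is a known way home of length at most $R$. Afterwards the robot knows a shortest path from $s$ to every vertex, and one more tour expands the vertices of depth $R$.

(b) Let $L=\lfloor B/2\rfloor$. Then $L-R\ge\alpha R/3$, so $\rho\le1+3/\alpha$. Run the same algorithm with $g_i=\lfloor L/2^i\rfloor$. As above, $c_i\le L-g_{i+1}/2$, and now $(a_{i+1}-a_i)/w_i\le8$.

Count a probe as one *action*, and every other move as one action. Strip $i$ has $O(V)+f_i$ actions, where $\sum f_i\le E$. After every $q_i=L-c_i+1\ge g_i/4$ actions, the robot follows its tether to $s$ and comes back. By Lemma 4(1), it makes at most $2(c_i-1)+2q_i\le B$ moves between visits to $s$. The strip then costs $O((V+f_i)L/g_i)$. The values $g_i$ in use decrease geometrically and are at least $L-R$, so the total is $O(\rho E)$. ∎

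## 5 A matching lower bound

We now prove Theorem 1(b). For bounded $\rho$ it is enough that every vertex must be visited, so assume that $\rho$ is large. Let $h\ge2$ be the largest integer with $(10h^2)^{h+1}\le\rho$. Then $h=\Theta(\lambda(\rho))$. Put
$$\Delta=L-R,\qquad K=h^2,\qquad \sigma_j=3\Delta(10K)^{h-j}\quad(1\le j\le h).$$
Thus $\sigma_j=10K\sigma_{j+1}$, $\sigma_h=3\Delta$, and $\sigma_1\le3L/(100K^2)$.

The adversary maintains a graph. It changes the graph only at unvisited vertices, so the robot's observations stay consistent. The *slack* of a vertex $v$ is $L-d(v)$ in the current graph.

Fix any $N\ge K$. The initial graph consists of $N+1$ paths that share only the endpoint $s$. One has length $R$ and serves to fix the radius. The others, called *branches*, have length $L-\sigma_1$, and each ends in a *hub of level 1*. A hub is a leaf and is *dormant* until the robot's first visit *wakes* it.

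A *spider of level $j<h$* has a center and $K+m_j$ *legs*, where $m_j=\lceil L/(h\sigma_j)\rceil$. A leg is a path from the center whose inner vertices have degree two. There are three kinds:

- An *entry* leg ends at a hub of level $j$.
- An *exit* leg ends at a hub of level $j+1$.
- An *open* leg ends at a leaf that is not a hub.

A spider is *live* from its creation until the adversary retires it.

Just before the robot wakes a hub $x$ of level $j$, the adversary applies the first of the following rules that fits.

**Rule A.** If $x$ is the only dormant hub, join it by an edge to the end of every open leg. The graph is now final.

**Rule B.** If $j=h$, do nothing.

**Rule C.** Let $t=\sigma_{j+1}$. Create new spiders of level $j$, with all legs open and of length one, until $K$ spiders of that level are live. Then *use* each of these $K$ spiders. The $k$-th use of a spider consists of two changes.

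- One open leg is extended to length $\sigma_j-2(K+k)t$, and its end is identified with $x$. It becomes an entry leg.
- Every other open leg is extended to length $2(K+k)t+1$. Its new vertex at distance $2(K+k)t-t$ from the center is called a *bud* of $x$.

Now wait until the robot is next at $s$. If some bud of $x$ is still unvisited, choose one and delete the part of its leg beyond it. This bud becomes a dormant hub of level $j+1$, the *child* of $x$. Its leg becomes an exit leg, and its spider is retired. In any case, retire every spider that has been used $K$ times.

Since $k\le K$, entry legs have length at least $6Kt$ and open legs have length at most $4Kt+1$. So the extensions are possible. A child is said to belong to the same branch as its parent.

**Lemma 6.** *Before Rule A is applied, the following statements hold.*

1. *A hub of level $j$ has slack $\sigma_j$, and the end of an open leg has slack $-1$.*
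2. *A tether of length at most $L$ that ends at a hub begins with the branch of that hub.*
3. *Joining any dormant hub to the ends of all open legs gives a graph of radius exactly $R$.*

**Proof.** Tethers and shortest paths never reverse an edge immediately. Consider any such walk from $s$ of length at most $L$. The *allowance* at a point of the walk is $L$ minus the length so far. The first hub on the walk is at the end of a branch, and is reached with allowance $\sigma_1$.

Suppose the walk reaches a hub $y$ of level $j$ along a branch or an exit leg, with allowance $\sigma_j$. It can continue only into an entry leg, say the one made at the $k'$-th use of some spider. If it reaches the center, its allowance there is $2(K+k')t\le4Kt$, where $t=\sigma_{j+1}$. This is too little to pass through another entry leg, and open legs are dead ends.

The spider has at most one exit leg. If it has one, that leg was made after the last use, say the $k$-th, and has length $2(K+k)t-t$. The walk can pass through it only if $k'=k$. In that case it arrives at the child of $y$ with allowance $t=\sigma_{j+1}$.

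Induction along the walk proves (2) and shows that hubs have the stated slack. It also shows that a center used $k$ times has slack $2(K+k)t$, which completes (1).

For (3), all vertices on branches, entry legs, and exit legs have slack at least $3\Delta$. A vertex of an open leg with slack less than $\Delta$ is within $\Delta$ edges of the end of that leg. After the joining, its slack is at least $3\Delta-1-\Delta\ge\Delta$. So every depth is at most $R$, and the extra path attains $R$. ∎

**Proof of Theorem 1(b).** Until Rule A is applied, there is always a dormant hub. Suppose that the robot has not yet visited the end of an open leg. By Lemma 6(3), its history is then part of a run on a graph of radius $R$. Its next move must therefore respect the tether, and by Lemma 6(1) that move does not reach the end of an open leg. By induction, these ends stay unvisited, and all the adversary's changes are legitimate. For the same reason, the robot can neither halt nor avoid the dormant hubs forever. At most $Nh$ hubs are created, so Rule A is eventually applied.

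Divide the robot's walk into *excursions* at its visits to $s$. The first edge of the tether does not change during an excursion. Each branch has at most one dormant hub at a time, and children are created only when the robot is at $s$. By Lemma 6(2), an excursion wakes at most one hub. In particular, the waiting in Rule C is over before another hub wakes.

Consider any of the $N-1$ branches in which Rule A is not applied. All its hubs are woken, and the last one has no child. There are two cases.

- The last hub has level $h$. Then $h$ different excursions woke hubs of this branch. Each took at least $L-\sigma_1\ge L/2$ moves.
- The last hub has level $j<h$. Then the excursion that woke it visited all its buds. There are at least $Km_j$ of them, on different open legs, each at distance at least $2K\sigma_{j+1}=\sigma_j/5$ from its center. This took at least $Km_j\sigma_j/5\ge hL/5$ moves.

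Different branches account for different excursions. So the robot makes at least $(N-1)hL/5\ge NhL/10$ moves.

It remains to bound the size of the final graph. At most $N$ hubs of level $j$ are woken, so spiders of that level are used at most $NK$ times in all. At most $N$ of them are retired after $K$ uses, at most $N$ are retired with an exit leg, and at most $K\le N$ stay live. Including the edges of Rule A, each has at most
$$(K+m_j)\sigma_j\le L/h+(K+1)\sigma_1\le2L/h$$
edges. Hence
$$E\le R+NL+h\cdot3N\cdot\frac{2L}{h}\le8NL,\qquad V\ge NL/2 .$$
The final graph has radius $R$ and $E\le16V$. The robot makes at least $hE/80=\Omega(V\lambda(\rho))$ moves on it. ∎

## 6 Searching a graph for a treasure

The robot now does not know how deep to go, and the graph may become enormous just beyond the treasure. We therefore run Patch-Strip with a *limit* $T$. After $T$ local moves the run *times out*, and the robot retraces its way to the current source in at most $T$ further moves.

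Fix nondecreasing functions $K(x)$ and $\Lambda(x)$, with $K(x)\ge144$ an integer and
$$\Lambda(x)\ge K(x)^2+\lambda(x+1)+\log_{K(x)}(x+1).$$
Define
$$F(x)=K(x)\,e(x)+\Lambda(x)\big(n(x)+K(x)\big),\qquad \gamma(x)=\max_{1\le y\le x+1}\left\lceil \frac{y}{\lambda(y)}\right\rceil ,$$
where $y$ ranges over integers. Both functions are nondecreasing, and $x/\lambda(x+1)\le\gamma(x)\le x+1$. Treating $y\le\sqrt{x+1}$ separately shows that $\gamma(x)=O((x+1)/\lambda(x+1))$.

The algorithm keeps a floor $a$ as a global variable, so it can compute $F(a)$. It stops as soon as it visits the treasure.

```
Treasure-Hunt
  a ← 0
  repeat                                                   (a stage)
      K ← K(a);  Λ ← Λ(a);  F0 ← F(a);  P ← F0/Λ
      Advance(γ(a)), cancelling all pending calls as soon as
          an assignment to a makes F(a) ≥ 2·F0

Advance(g)
  run Patch-Strip(a, a + g, ⌈g/2⌉),                        (a trial)
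      with no limit if g = 1 and with limit ⌈18P⌉ otherwise
  if it finishes then a ← a + g
  else return to s and call Reach(a + 2g)

Reach(z)
  while a < z
      w ← ⌈(z − a)/K⌉;  b ← a + w·⌈(z − a)/w⌉
      run Patch-Strip(a, b, w) with limit ⌈P/K⌉;           (a sweep)
      after each timeout:
          b ← b − w
          if b = a then return to s, ending the sweep
          else erase all marks and patches, and restart with the new b
               and a fresh limit at the current source of the same tour
      a ← b
      if the sweep had a timeout then Advance(3w − 2)
```

A sweep consists of at most $K$ runs, but it makes only one tour.

**Lemma 7.** *Until the treasure is found, $a$ is a floor, $a<\delta$, and the tether has length at most $a+12\gamma(a)$.*

**Proof.** A finished trial gives a floor by Lemma 4. In a sweep that ends with $b>a$, every source was finished under a value of $b$ at least as large as the final one. So the final $b$ is a floor by Lemma 4(2). All vertices of depth at most $a$ have been visited, which gives $a<\delta$.

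Call $z-a$ the *gap* of a call of Reach. The outermost call in a stage starts with gap $2\gamma(a)$. A nested call occurs only if $w\ge2$, since a trial with $g=1$ cannot time out. In that case $w\le2(z-a)/K$, for the value of $a$ before the sweep. The nested call therefore starts with gap at most
$$6w\le\frac{12(z-a)}{K}\le\frac{z-a}{\sqrt K}.\tag{1}$$
Thus every gap and every $w$ in Reach is at most $2\gamma(a)$, and every trial has $g\le6\gamma(a)$. By Lemma 4(1), the tether has length at most $z+3w$ in a sweep and at most $a+2g$ in a trial. ∎

**Lemma 8.** *Treasure-Hunt makes $O(F(\delta))$ moves.*

The proof is in the Appendix.

**Proof of Theorem 3.** For the first bound, take $K(x)=144$ and $\Lambda(x)=C\log(x+2)$ with $C$ a large constant. For the second, we may assume $\varepsilon\le1/3$. Take $K(x)=144+\lceil\log^\varepsilon(x+1)\rceil$ and $\Lambda(x)=C_\varepsilon\lambda(x+1)$ with $C_\varepsilon$ large. In both cases $K(\delta)=O(\delta)=O(n(\delta))$, so Lemma 8 gives the stated running time. Lemma 7 bounds the tether. ∎

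## 7 Open problems

Our adversary reacts to the robot's choices, so Theorem 1(b) does not cover randomized algorithms on a graph fixed in advance. Can randomization reduce the overhead of a short tether?

The lower bound also relies on the tether to keep the robot from crossing a spider from one branch to another. It gives no lower bound for efficiently interruptible exploration or for treasure hunting. We do not claim that Corollary 2(a) or Theorem 3 is optimal, and it would be interesting to determine the exact overhead of those two problems.

## Appendix

**Proof of Lemma 8.** The bounds below hold for every finite part of the run up to the discovery of the treasure, so they also prove termination.

A trial with $g=1$ marks only vertices of depth $a<\delta$. The probes of all such trials cost at most $2e(\delta)$ in total, and we set these moves aside.

Within a stage we have $P\ge K$. Until the stage is cancelled, $F(a)<2F_0$, and so $n(a)<2P$. A tour therefore costs $O(P)$. It follows that every trial and every sweep costs $O(P)$, by the limits or, when $g=1$, by Lemma 4(3).

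*Stages whose first trial finishes.* Let these stages start at floors $x_1<\dots<x_q<\delta$. If there are any, then $x_1=0$, since $\gamma(0)=1$. We have $x_{i+1}\ge x_i+\gamma(x_i)$.

For $i\le q-2$, the $i$-th of these trials marks only depths in
$$[x_i,\,x_i+2\gamma(x_i))\subseteq[x_i,x_{i+2}).$$
By Lemma 4(3), these trials together make at most $2e(\delta)+16n(\delta)$ local moves. The last two trials cost $O(F(\delta))$.

The first tour is empty. For $i\ge2$, let $\nu_i=n(x_i)-n(x_{i-1})$. In the tree traversed by the $i$-th tour, each vertex of depth $x_{i-1}$ has its own path down to depth $x_i$. There are thus at most $\nu_i/\gamma(x_{i-1})$ such vertices. The tree has at most
$$\nu_i+x_{i-1}\,\frac{\nu_i}{\gamma(x_{i-1})}\le(1+\lambda(\delta))\,\nu_i$$
edges. So these tours cost $O(\lambda(\delta)n(\delta))=O(F(\delta))$ in all.

*The remaining stages.* Fix one, starting at floor $x$. Call it *abnormal* if it is cancelled or is the last stage of the part of the run under consideration. Let $x'$ be the largest value that $a$ takes in the stage with $F(x')<2F_0$. Put $e'=e(x')-e(x)$, and let $n'$ be the number of vertices with depths in $[x,x')$. At most $e'$ of the edges probed in the stage have an endpoint of depth less than $x'$.

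We first count the trials that time out. Each of them calls Reach$(a+2g)$.

Suppose this call returns. Then $a+2g\le x'$, so the trial marked only vertices of depth less than $x'$. Their number $m$ is therefore less than $2P$. If the trial probed $f$ edges, Lemma 4(3) gives $18P\le2f+8m$, so $f\ge P$. No edge is probed twice, so there are at most $e'/P$ such trials.

Calls that do not return occur only in an abnormal stage, and they are nested. The outermost has initial gap at most $2(x+1)$. By (1), there are at most $1+2\log_K(2x+2)=O(\Lambda)$ of them.

Next we count sweeps. Call a sweep *productive* if it has a timeout and the trial that follows it finishes without cancelling the stage. Suppose a productive sweep starts at floor $a$ and ends with value $b$. Its last run that timed out had parameters $(a,b+w,w)$. By Lemma 4(1), that run marked only depths in $[a,b+3w-2)$. The following trial raises the floor to $b+3w-2\le x'$, so these intervals are disjoint for different productive sweeps.

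If that run marked $m$ vertices and probed $f$ edges, Lemma 4(3) gives
$$P/K\le2f+(4+2K)m\le2f+3Km .$$
Summing, we find that there are at most $(2Ke'+3K^2n')/P$ productive sweeps.

Every other sweep either is followed by a trial that times out or is the last sweep of its call of Reach. So the number of other sweeps is at most twice the number of trials that time out. Finally, every trial of the stage except the first follows a sweep. The first trial itself times out unless the stage is abnormal.

Each trial and sweep costs $O(P)$, so the stage costs
$$O(Ke'+K^2n'),$$
plus $O(\Lambda P)=O(F_0)$ if it is abnormal. The intervals $[x,x')$ of different stages are disjoint and lie below $\delta$. The first terms therefore sum to $O(K(\delta)e(\delta)+K(\delta)^2n(\delta))=O(F(\delta))$. The value $F_0$ never decreases, at least doubles after each cancelled stage, and never exceeds $F(\delta)$. So the extra terms of the abnormal stages also sum to $O(F(\delta))$. ∎
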